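\documentclass[11pt, a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\usepackage[top=2.2cm, bottom=3.2cm, left=2.5cm, right=2.5cm]{geometry}

\newcommand{\val}{\operatorname{val}}
\newcommand{\cl}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\setlist{noitemsep,topsep=3pt}

\title{The Avoider-Enforcer game is solvable in polynomial time\\ on all hypergraphs of rank 3}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two players, Avoider and Enforcer, alternately pick the vertices of a hypergraph until none is left, and Avoider loses if she owns a whole edge. Galliot, Gledel and Parreau solved this game for rank~2, and for linear hypergraphs of rank~3 when Avoider makes the last move. We remove both restrictions in rank~3: the winner can be computed in polynomial time on every hypergraph of rank~3, whichever player moves last. The algorithm rests on a structure theorem. If Avoider wins on a hypergraph of rank~3 when Enforcer moves last, then she also wins moving last herself after the deletion of either one vertex, or all edges having at least two vertices in some set of constant size.
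\end{abstract}

\section{Introduction}

A positional game is played on a hypergraph. Two players alternately pick a free vertex, and a player \emph{fills} an edge by picking all of its vertices. The subject goes back to Hales and Jewett~\cite{HJ} and to Erd\H{o}s and Selfridge~\cite{ES}. In the \emph{Maker-Breaker} convention, one player wants to fill an edge and the other wants to stop her. In its mis\`ere counterpart, the \emph{Avoider-Enforcer} convention~\cite{Lu}, Avoider loses if she has filled an edge once the board is exhausted, and wins otherwise.

A basic problem for each convention is to determine the edge sizes for which the winner can be found efficiently. For Maker-Breaker games, this is settled. They are PSPACE-complete in general~\cite{Schaefer}, and Galliot showed that edges of size~4 suffice for this~\cite{Galliot}. In rank~3, Kutz gave a polynomial-time algorithm for linear hypergraphs~\cite{Kutz}, and Galliot, Gravier and Sivignon gave one for all hypergraphs~\cite{GGS} (see also Bahack~\cite{Bahack}).

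The study of Avoider-Enforcer games from this angle is more recent. They were shown to be NP-hard by Miltzow and Stojakovi\'c~\cite{MS}, and PSPACE-complete in rank~6 by Gledel and Oijid~\cite{GO}. Small ranks were taken up by Galliot, Gledel and Parreau~\cite{GGP}. They discovered that the outcome is governed by who plays last, and that it behaves well under disjoint unions. They then solved rank~2, as well as linear hypergraphs of rank~3 with Avoider playing last.

They left open both the non-linear case and the case where Enforcer plays last, and they identified an obstacle to each. Without linearity, the players may be able to spend many moves on harmless vertices. When Enforcer plays last, Avoider can leave him one vertex of her choice, but she cannot always name that vertex in advance. For this second case, they conjectured that Enforcer wins on linear hypergraphs of rank~3 whose minimum degree is large enough.

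\medskip
\noindent\textbf{Our contribution.} We prove that the winner of the Avoider-Enforcer game can be computed in polynomial time on all hypergraphs of rank~3, for both orders of play (Theorem~\ref{theo:main}). The degree of the polynomial is a large constant, which we do not estimate.

Most of the work concerns the case where Enforcer plays last. For this case we prove a structure theorem (Theorem~\ref{theo:structure}): in rank~3, if Avoider wins but cannot name in advance the vertex she will leave, then deleting the edges through a constant number of pairs of vertices makes her win even as last player. The conjecture above is an immediate consequence. Our main strategic tool is parity. If Enforcer has many odd sets of vertices that he can afford to discard, then he can make Avoider move again and again in the part of the board that he keeps.

Section~\ref{sec:general} recalls the general theory from~\cite{GGP}, on which we rely throughout, and adds one principle to it. Section~\ref{sec:last} treats the case where Avoider plays last. Section~\ref{sec:structure} proves the structure theorem, and Section~\ref{sec:algo} gives the algorithm.

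\section{General results on the Avoider-Enforcer game}\label{sec:general}

\subsection{Definitions and notations}

\paragraph{Hypergraphs.} A \emph{$k$-edge} is an edge of size $k$, and a \emph{pair} is any set of two vertices. A hypergraph has \emph{rank 3} if its edges have size at most 3. It is \emph{linear} if no two edges share two vertices. We write $H[W]$ for the subhypergraph induced by $W$, and $H^{-W}$ for $H[V(H)\setminus W]$. The hypergraph $H^{+S}$ has vertex set $V(H)\setminus S$ and edges $e\setminus S$ for $e\in E(H)$. Thus $H^{+x}$ is the position after Avoider picks $x$, and $H^{-y}$ is the position after Enforcer picks $y$. From now on, a \emph{pick} always means a move by Avoider. We write $H+e$ for $H$ with the additional edge $e$.

A \emph{linear tree} is built from a single vertex by repeatedly adding a 3-edge with exactly one old vertex. For a vertex $r$ of a linear tree $T$, removing from each edge its vertex closest to $r$ gives a partition $\Pi_r(T)$ of $V(T)\setminus\{r\}$ into pairs. We use the following shapes.
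\begin{itemize}
\item A \emph{chain}, or \emph{$s_0s_L$-chain}, of length $L\ge0$ is a linear tree with edges $\{s_{i-1},m_i,s_i\}$, $1\le i\le L$, where all the named vertices are distinct. If $L\ge1$, we also call it a \emph{leg} from $s_0$. The \emph{pairs} of the leg are the sets $\{m_i,s_i\}$, and their union is its \emph{interior}.
\item A \emph{cycle} is an $ab$-chain of length at least 2 plus an edge $\{a,b,t\}$, where $t$ is new.
\item A \emph{nunchaku}~\cite{GGS} is an $ab$-chain, possibly of length 0, plus edges $\{a,a'\}$ and $\{b,b'\}$, where $a'\neq b'$ are new.
\end{itemize}
A set of vertices is \emph{$k$-thin} in $H$ if it is the union of the vertex sets of at most $k$ chains of $H$.

A set $\Pi$ of disjoint pairs is a \emph{pairing} if every edge contains a pair of $\Pi$. Borrowing a term from satisfiability~\cite{MoSp}, we call $\Pi$ an \emph{autarky} if every edge that meets a pair of $\Pi$ contains a pair of $\Pi$.

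\paragraph{Avoider-Enforcer games.} A player who wins when making the last move also wins when the opponent makes it~\cite{GGP}. This leaves three outcomes, which we encode by a \emph{value}. We set $\val(H)=0$ if Avoider wins for both orders of play, $\val(H)=2$ if Enforcer does, and $\val(H)=1$ if the last player loses. These are the outcomes $\mathcal A$, $\mathcal E$ and $\mathcal{SL}$ of~\cite{GGP}, respectively. A hypergraph with an empty edge has value 2.

An \emph{obstruction} is a set $W$ with $\val(H[W])\ge1$. A set $W$ is \emph{tight} if $\val(H[W]^{+x})\ge1$ for all $x\in W$. An \emph{apex} is a vertex $y$ with $\val(H^{-y})=0$.

\paragraph{Constants.} A quantity is \emph{bounded} if it has an upper bound that depends only on the constants already fixed, and not on the hypergraph. \emph{Thin} means $k$-thin for a bounded $k$. When we extract \emph{many} objects from a family, we mean that any prescribed number can be obtained if the family is larger than a suitable constant.

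\subsection{Some basic strategic principles}

In the next statement, (V1) to (V4) restate results of \cite[Section 2]{GGP}, with (V4) being a case of Oijid's Super Lemma~\cite{Oijid}. Item (V5) only records whose turn it is.

\begin{proposition}[\cite{GGP}]\label{prop:basic}
The following hold for all hypergraphs.
\begin{enumerate}[label={\textup{(V\arabic*)}}]
\item If every edge of $H'$ contains an edge of $H$, then $\val(H')\le\val(H)$. In particular, $\val(H[W])\le\val(H)\le\val(H^{+S})$.
\item A disjoint union satisfies $\val(H_1\cup H_2)=\min(2,\val(H_1)+\val(H_2))$.
\item For every vertex $x$, we have $\val(H)\le\val(H^{-x})+1$ and $\val(H^{+x})\le\val(H)+1$.
\item Replacing an edge $e$ by $e\cup\{u\}$ and $e\cup\{w\}$, where $u\ne w$ are new vertices, preserves the value.
\item Let $j\in\{1,2\}$ and $V(H)\ne\varnothing$. If $|V(H)|\equiv j\pmod 2$, then $\val(H)\ge j$ if and only if $\val(H^{+x})\ge j$ for all $x$. Otherwise, $\val(H)\ge j$ if and only if $\val(H^{-y})\ge j$ for some $y$.
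\end{enumerate}
\end{proposition}

We use the following consequences freely. Undoing picks does not increase the value. Two disjoint obstructions give value 2. Deleting the vertices of an autarky preserves the value. An odd tight set is an obstruction, and a nonempty inclusion-minimal obstruction is odd.

We also need the main theorem of~\cite{GGP}. The \emph{prism} is a linear 3-uniform hypergraph with four edges and six vertices, all of degree 2.

\begin{theorem}[\cite{GGP}]\label{theo:linear}
Let $H$ be linear of rank 3. As long as possible, delete a 3-edge together with two of its vertices of degree 1. Then $\val(H)=0$ if and only if each remaining component is a vertex, a 2-edge, a cycle or the prism.
\end{theorem}

In particular, a nonempty linear hypergraph of rank 3 and value 0 has a vertex of degree at most~2. If it is connected and 3-uniform, then it satisfies $|V(H)|\ge2|E(H)|-2$.

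The next principle lets Enforcer trade a tight set for a smaller edge.

\begin{proposition}[Transfer Principle]\label{prop:transfer}
Let $K$ and $J$ be disjoint hypergraphs such that $V(J)$ is even and tight in $J$. Let $\varnothing\ne e\subseteq V(K)$ and $u\in V(J)$. Then $H=(K\cup J)+(e\cup\{u\})$ satisfies $\val(H)\ge\val(K+e)$.
\end{proposition}

\begin{proof}
Let $j=\val(K+e)$. We may assume that $\val(K)<j$, and (V3) applied to a vertex of $e$ gives $\val(K)\ge j-1$. We use induction on $|V(K)|$. If $|V(K)|\not\equiv j\pmod2$, then some vertex $y$, necessarily outside $e$, satisfies $\val(K^{-y}+e)\ge j$, and induction applies.

Otherwise, by (V5), it suffices to check that $\val(H^{+x})\ge j$ for all $x$. If $x=u$, then $H^{+x}$ contains $K+e$. If $x\in V(J)\setminus\{u\}$, then it contains the disjoint union of $K$ and $J^{+x}$. If $e=\{x\}$, then it contains the disjoint union of $K^{+x}$ and the 1-edge $\{u\}$. For every other $x$, induction applies to $K^{+x}$ and $e\setminus\{x\}$.
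\end{proof}

\section{Hypergraphs of rank 3 when Avoider is the last player}\label{sec:last}

All hypergraphs now have rank 3. A \emph{block} of $H$ is an inclusion-minimal set $W$ such that $H[W]$ has no pairing, and its value is that of $H[W]$. A \emph{decomposition} of $H$ is a family of pairs and of blocks of value 0, all disjoint, such that every edge contains one of the pairs or lies in one of the blocks. The goal of this section is the following result.

\begin{theorem}\label{theo:last}
A hypergraph of rank 3 has value 0 if and only if it has a decomposition. This can be decided, and a decomposition found, in polynomial time. Moreover, there is a constant $k$ such that all blocks and all minimal obstructions in rank 3 are $k$-thin.
\end{theorem}

\subsection{Cascades and conflicts}

\begin{definition}
A \emph{cascade} from a set $R$ is a sequence of pairs $p_1,\dots,p_k$ such that, writing $F_i=R\cup p_1\cup\dots\cup p_i$, each $p_i$ equals $e_i\setminus F_{i-1}$ for some edge $e_i$. A \emph{conflict} for the cascade is an edge that contains no $p_i$, has at most one vertex outside $F_k$, and is not a 3-edge inside $R$. The set $R$ is \emph{rigid} if $H[R]$ has no isolated vertex and no nonempty autarky.
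\end{definition}

The empty set is rigid, and so is every block, by minimality. If a maximal cascade has no conflict, then every edge meeting $F_k$ contains some $p_i$ or lies in $R$. For $R=\varnothing$, such a cascade is therefore an autarky that includes all the 2-edges.

\begin{lemma}\label{lem:cascade}
Every rigid set is tight. If a cascade from a rigid set has a conflict, then $\val(H)\ge1$.
\end{lemma}

\begin{proof}
We first prove the second assertion assuming two facts about the rigid set $R$: (i) $R$ is tight, and (ii) $R$ is an obstruction as soon as it contains an edge of size at most 2. By (i), we may assume that $R$ is even. Note that $R$ stays rigid after a pick outside $R$.

Let $c$ be the conflict. We use induction on $k$. If $c\subseteq R$, we use (ii). If $k\ge1$ and $|c\setminus F_{k-1}|\le1$, we use induction. Otherwise $c\setminus F_k$ is a single vertex $t$, and it suffices to show that the odd set $F_k\cup\{t\}$ is tight. A pick in $R$ is handled by (i). After a pick $x\in p_i$, the edge $e_i\setminus\{x\}$ is a conflict for $p_1,\dots,p_{i-1}$. After the pick $t$, the edge $c\setminus\{t\}$ is a conflict for $p_1,\dots,p_{k-1}$ if $k\ge1$, and (ii) applies if $k=0$.

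Facts (i) and (ii) are trivial for $R=\varnothing$, so the lemma holds in that case. It follows that a hypergraph of value 0 with an edge of size at most 2 has a nonempty autarky. Applied to $H[R]$, this gives (ii) for every rigid $R$. Applied to $H[R]^{+x}$, whose autarkies are autarkies of $H[R]$, it gives (i).
\end{proof}

As seen in this proof, the union of a cascade from $\varnothing$ is tight.

Each edge $e_i$ meets at most one earlier pair, which we call the \emph{parent} of $p_i$. To \emph{trim} a cascade with a conflict $c$, take the shortest prefix for which $c$ is a conflict, and keep only the pairs that meet $c$ and their ancestors. At most two lines of ancestors remain, together with at most one further vertex of $c$ outside $R$. Suppose that $R=\varnothing$. Each line then starts with a 2-edge. If $|c|=2$, or if two lines start with different 2-edges, then the remaining edges form a nunchaku.

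For a linear tree $T$ and $x\in V(T)$, the pairs of $\Pi_x(T)$ form a cascade from $\varnothing$ in $T^{+x}$. This has two useful consequences.

\begin{lemma}\label{lem:five}
Every cycle is tight. Moreover, let $Q$ be a chain of $H$.
\begin{enumerate}[label={\textup{(\alph*)}}]
\item If $\val(H^{+S})\le1$, then $S$ has at most five vertices in $Q$.
\item If $\val(H)\le1$, then at most five pairwise disjoint 2-edges have exactly one vertex in $Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given a vertex $x$ of a cycle, remove a vertex of degree 1 other than $x$, together with its edge $c$. This leaves a chain $T$, and $c\setminus\{x\}$ is a conflict for $\Pi_x(T)$.

Mark the vertices of $Q$ that lie in $S$, or in the given 2-edges. A subchain with two marked vertices yields a cascade with a conflict, and hence an obstruction. If six vertices are marked, then the shortest prefix of $Q$ with at least two of them has at most three, and the longest suffix disjoint from it has at least two. We get two disjoint obstructions.
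\end{proof}

\subsection{Characterisation of the outcome}

\begin{proof}[Proof of Theorem~\ref{theo:last}]
We may assume that there is no empty edge. A decomposition gives value 0 by (V1) and (V2).

We start with pairings, which are known to be computable in polynomial time in rank~3 by a result of Hegyh\'ati (see~\cite{CMP}). We need the following argument for it. Let $p$ be a pair, and take a maximal cascade from $p$. By induction, a pairing that contains $p$ contains the whole cascade. Either $p$ and the cascade form an autarky, or some edge $c$ contains none of these pairs and has at most one vertex outside them. In the second case, $c$ and the edges defining the pairs that meet $c$ and their ancestors already exclude $p$ from every pairing.

Apply this to all pairs in an edge $e$. Either we find an autarky, which we delete before continuing, or we find a thin set that induces no pairing. Hence pairings, and then blocks, can be found in polynomial time. Inside a block no nonempty autarky exists, so blocks are thin by minimality.

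Next, we can decide whether a block $W$ has value 0. If $W$ is odd, it does not, by Lemma~\ref{lem:cascade}. If $W$ is even, it does if and only if for each $y$ there is $x$ with $\val(H[W]^{-y+x})=0$. That hypergraph has value 0 if and only if it has a pairing. Indeed, value 0 gives an autarky that includes all its 2-edges, and the remaining edges are edges of $H$ inside a proper subset of $W$.

Finally, suppose that $H$ has no pairing. Take a block $W$ and a maximal cascade from $W$, and let $F$ be their union. If $W$ is an obstruction, or if the cascade has a conflict, then we obtain a thin obstruction, by Lemma~\ref{lem:cascade} and trimming. Otherwise, every edge meeting $F$ lies in $W$ or contains a pair of the cascade, and we continue in $H^{-F}$. This process ends with a decomposition or with a thin obstruction. Running it inside a minimal obstruction shows that this obstruction is thin.
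\end{proof}

We will need obstructions that avoid most legs from a given vertex.

\begin{lemma}\label{lem:spider}
Let $\val(G)\ge1$, and consider legs from a vertex $y$ with pairwise disjoint interiors. Then some obstruction meets at most nine of these interiors.
\end{lemma}

\begin{proof}
For a set $I$ of legs, let $G_I$ be obtained by deleting the interiors of all other legs. Suppose that $\val(G_I)=0$ whenever $|I|\le9$.

Given such an $I$, add the pairs of all other legs to $G$ as 2-edges, and extend them to a maximal cascade from $\varnothing$. It has a conflict, since otherwise it is an autarky whose deletion leaves a subhypergraph of $G_I$. After trimming, the cascade and its conflict meet at most three legs outside $I$ in their interiors. So there is a set $J(I)$ of at most three legs, disjoint from $I$, such that adding their pairs to $G_{I\cup J(I)}$ gives a positive value.

Let $J_1=J(\varnothing)$, $J_2=J(J_1)$ and $J_3=J(J_1\cup J_2)$, and take a decomposition of $G_{J_1\cup J_2}$. Suppose first that $y$ is in none of its blocks. Following a leg edge by edge, we see that all its pairs belong to the decomposition, unless $y$ is paired with a vertex of that leg. Thus the pairs of $J_1$, or those of $J_2$, can be added while keeping value 0, a contradiction.

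So $y$ lies in a block $W$. In $G_{J_1\cup J_2\cup J_3}$, the pairs of $J_3$ form a cascade from $W$. By the proof of Theorem~\ref{theo:last}, they belong to some decomposition, which is again a contradiction.
\end{proof}

\section{Structure of Avoider's wins when Enforcer is the last player}\label{sec:structure}

By (V3), a hypergraph with an apex has value at most 1. The converse fails, for instance for the graph $C_5$, but we will prove the following substitute.

\begin{theorem}\label{theo:structure}
There is a constant $c$ with the following property. Let $H$ have rank 3, value at most 1 and no apex. Then there is a set $X$ of at most $c$ vertices such that deleting all edges with at least two vertices in $X$ leaves a hypergraph of value 0.
\end{theorem}

\begin{corollary}\label{coro:degree}
There is a constant $d$ such that Enforcer wins as last player on every nonempty linear hypergraph of rank 3 with minimum degree at least $d$.
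\end{corollary}

For $X\subseteq V(H)$, let $H_X$ have vertex set $V(H)\setminus X$ and edges $e\setminus X$, where $e$ ranges over the edges with $|e\cap X|\le1$. We say that $H$ is \emph{$m$-sparse} if, for every $X$, the hypergraph $H_X$ has at most $m|X|^2+1$ pairwise disjoint obstructions. This property passes to subhypergraphs. Along with the theorem, we will obtain the following statement, which is also used in the algorithm.

\begin{proposition}\label{prop:sparse}
There is a constant $m_0$ such that every hypergraph of rank 3 with value at most 1 and no apex is $m_0$-sparse.
\end{proposition}

\subsection{Some elementary hypergraphs}

\begin{definition}
A \emph{petal} with root $z$ is a subhypergraph of one of the following forms. Legs are labelled as in Section~\ref{sec:general}, and all other named vertices are new.
\begin{itemize}
\item Type 0. A \emph{spoke} is a 2-edge $\{z,m_1\}$.
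\item Type 1. A \emph{stem} is a leg from $z$ plus a 2-edge $\{s_L,t\}$.
\item Type 2. A \emph{lollipop} is a leg from $z$ plus a \emph{head} that meets it only in $s_L$. The head is either a cycle or a \emph{double edge} $\{s_L,g,t\},\{s_L,g,t'\}$.
\item Type 2. A \emph{loop} is an edge $\{z,a,b\}$ plus an $ab$-chain of length at least 2 that avoids $z$.
\item Type 2. A \emph{bridge} is a leg from $z$ plus an edge $\{s_L,t,z'\}$. Here $z'$ is also a root, and $z'=z$ is allowed.
\end{itemize}
The \emph{interior} of a petal is the set of its vertices other than the roots. A \emph{flower} is a family of petals with the same type, the same set of roots and pairwise disjoint interiors.
\end{definition}

In a flower with one root $z$, each interior is an obstruction of $H^{+z}$. By (V3), any two petals together therefore span an obstruction. In a flower with two roots, any three petals span an obstruction: their union is odd, and it is tight because each of its vertices lies on a cycle.

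\begin{lemma}\label{lem:flower}
A 3-uniform hypergraph $H$ of value at most 1 that has no flower with $m$ petals is $m$-sparse.
\end{lemma}

\begin{proof}
Suppose that $H_X$ has more than $m|X|^2+1$ disjoint minimal obstructions. At most one is an obstruction of $H$. Each of the others contains a 2-edge and has no nonempty autarky, so it contains a cascade from $\varnothing$ with a conflict. Trim it, and put the vertices of $X$ back into its 2-edges.

A nunchaku becomes a bridge. Otherwise, the conflict is a 3-edge that joins two pairs descending from the same 2-edge, so it closes a cycle or a double edge. We get a loop if this cycle uses the first edge, and a lollipop otherwise. There are at most $|X|^2$ possible sets of roots, so $m$ of these petals form a flower.
\end{proof}

\subsection{Sparse hypergraphs are almost paired}

\begin{proposition}\label{prop:almost}
For all $k$ and $m$ there is $c$ with the following property. Let $G$ be 3-uniform and $m$-sparse, and let $O$ be $k$-thin. Then there are a set $U\supseteq O$, a set $\Pi$ of disjoint pairs in $U$ and a set $X$ of at most $c$ vertices, such that every edge meeting $U$ contains a pair of $\Pi$ or has at least two vertices in $X$.
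\end{proposition}

\begin{proof}
It suffices to treat a single chain. Indeed, given $(U_i,\Pi_i,X_i)$ for the $i$-th chain, take the union of the $U_i$ and the union of the $X_i$, and keep the pairs of $\Pi_i$ that avoid all $U_j$ with $j<i$. An edge is then handled by the first $U_i$ that it meets.

Extend the chain to a maximal linear tree $T$, and let $U=V(T)$. Every edge meeting $U$ has at least two vertices in $U$. For such an edge $c\notin E(T)$, a \emph{seat} of $c$ is an edge of $T$ sharing two vertices with $c$. We call $c$ a \emph{chord} if it has a seat, and a \emph{jump} otherwise. A chord has at most two seats, and if it has two then they intersect.

Root $T$ anywhere, and list its vertices in depth-first order. The \emph{parent edge} of a vertex is the first edge on its way to the root. We will use the following fact.
\begin{quote}
$(*)$ If $x_1,x_2,\dots$ is weakly monotone in this order, then each edge of $T$ lies on at most four of the $x_ix_{i+1}$-chains of $T$.
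\end{quote}
This holds because removing an edge leaves three components, and the two that avoid the root are intervals of the order.

Call a family of subhypergraphs $J_1,\dots,J_N$ \emph{spread} if each $J_i$ is a union of boundedly many chains of $T$ and boundedly many other edges, and each pair of vertices lies in an edge of only boundedly many $J_i$.

\begin{claim}\label{claim:spread}
Take a large spread family in which each $V(J_i)$ is tight in $J_i$. Then many of the $J_i$ are pairwise disjoint. In particular, a spread family whose members all have positive value is of bounded size.
\end{claim}

\begin{proof}
A vertex is \emph{inner} in $J_i$ if its parent edge belongs to $J_i$. Each vertex is inner in boundedly many $J_i$. The \emph{marks} of $J_i$ are its non-inner vertices, together with their neighbours along edges of $J_i\cap T$. Each $J_i$ has boundedly many marks. We can therefore pass to a large subfamily in which no mark of a member is inner in another member.

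Suppose that $J_i$ and $J_j$ share a vertex that is inner in one of them. Choose such a vertex $x$ closest to the root, say inner in $J_j$. As $x$ is not a mark of $J_i$, its parent edge also belongs to $J_i$, and the top vertex of that edge is inner in $J_i$. This contradicts the choice of $x$. Hence members intersect only in common marks.

By the sunflower lemma~\cite{ER}, we may assume that all pairwise intersections equal one bounded set $Z$. Discard the boundedly many members that have an edge with two vertices in $Z$. If $Z\ne\varnothing$, then tightness makes the sets $V(J_i)\setminus Z$ disjoint obstructions of $G_Z$, contradicting sparsity. So $Z=\varnothing$. The last assertion follows from sparsity with $X=\varnothing$.
\end{proof}

\begin{claim}\label{claim:jumps}
Any family of jumps that pairwise share at most one vertex is of bounded size.
\end{claim}

\begin{proof}
Choose two vertices $f_i,g_i\in U$ in the $i$-th jump. By the Erd\H{o}s--Szekeres theorem, we may pass to a large subfamily in which both sequences are weakly monotone. Split it into groups of five consecutive jumps. For each group, let $J$ consist of these jumps, the chains of $T$ joining their consecutive $f_i$, and those joining their consecutive $g_i$.

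Then $J$ is connected and linear. If it has $\ell$ edges in $T$, then $|V(J)|\le(2\ell+2)+5=2|E(J)|-3$, so $\val(J)\ge1$ by Theorem~\ref{theo:linear}. By $(*)$ these subhypergraphs are spread, and Claim~\ref{claim:spread} applies.
\end{proof}

For a chord $c$, let $R_c$ be the set of all $r\in U$ such that $c$ contains a pair of $\Pi_r(T)$. It is the union, over the seats $e$ of $c$, of the component of $T-e$ that contains the vertex $e\setminus c$. A \emph{knot} consists of two chords $c,c'$ with no common seat and with $R_c\cap R_{c'}=\varnothing$. Its \emph{span} is the smallest subtree containing their seats.

\begin{claim}\label{claim:knot}
If a subtree $T'$ contains the span of a knot $\{c,c'\}$, then $V(T')\cup c\cup c'$ is tight in the subhypergraph formed by $T'$, $c$ and $c'$.
\end{claim}

\begin{proof}
After a pick $x\in V(T')$, one of the two chords gives a conflict for $\Pi_x(T')$. Now let $x\notin V(T')$, say $x\in c$. Then $p=c\setminus\{x\}$ becomes a 2-edge, and it lies in a seat $e=p\cup\{u\}$. Follow $p$ by the pairs of $\Pi_u(T')$ in the two components of $T'-e$ that avoid $u$. This is a cascade from $\varnothing$. It covers every seat of $c'$, because such a seat differs from $e$ and has a vertex outside $R_c$. Since $u\notin R_{c'}$, the edge $c'\setminus\{x\}$ is a conflict.
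\end{proof}

We now select knots greedily, in the deepest-first manner used for multicuts in trees~\cite{GVY}. Start with $X=\varnothing$. A chord is \emph{live} if it has at most one vertex in $X$. As long as possible, consider the knots made of live chords whose span contains no previously cut edge, and choose one whose span has its top vertex as deep as possible. \emph{Cut} the edges of this span that contain its top vertex, of which there are at most four. Add their vertices, and those of the two chords, to $X$.

Chords from different selected knots share at most one vertex. The selected spans are edge-disjoint, since a later span sharing an edge with an earlier one would pass through one of its cut edges.

We claim that the process stops after boundedly many steps. Otherwise, by Claims~\ref{claim:spread} and~\ref{claim:knot}, many knots are pairwise vertex-disjoint, spans included. Choose a vertex in each of their spans, sort these vertices, and join the first to the second, the third to the fourth, and so on. Each time we obtain a subtree $T'$ containing two spans. Let $W_1$ and $W_2$ be the sets of vertices of the two knots outside $T'$. They are disjoint, so one of $W_1$, $W_2$ and $W_1\cup W_2$ is even. Its union with $V(T')$ is odd, and tight by Claim~\ref{claim:knot}. So $T'$ and the four chords form a subhypergraph of positive value. These subhypergraphs are spread by $(*)$, contradicting Claim~\ref{claim:spread}.

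Removing the cut edges splits $T$ into boundedly many subtrees, and each live chord has all its seats in one of them. Fix such a subtree $T'$. No two live chords seated in $T'$ form a knot. For each of these chords $c$, the union of $R_c$ and of the seats of $c$ spans a subtree of $T$. These subtrees meet each other and meet $T'$. By the Helly property of subtrees, they have a common vertex $r\in V(T')$. We put $\Pi_r(T')$ into $\Pi$.

Suppose that one of these chords $c$ contains no pair of $\Pi_r(T')$. Then $r\notin R_c$, so $r$ lies in $c$ and in a seat of $c$. Both $R_c$ and the seats of $c$ lie in the branches of $T$ at $r$ that begin with a seat of $c$. Two such chords with no common seat would therefore form a knot. Hence, once we add to $X$ the seats of one such chord, all of them have two vertices in $X$.

Finally, add to $X$ the vertices of a maximal family of jumps as in Claim~\ref{claim:jumps}. Every jump then has two vertices in $X$, and so does every cut edge. The other edges of $T$ contain a pair of $\Pi$.
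\end{proof}

\subsection{Large flowers}

We now show that, when the value is at most 1, some root of a large flower is an apex. The difficulty is that an obstruction avoiding the root may run through all the petals.

Consider a petal with interior $P$ and set of roots $Z$, and let $B\supseteq Z$. A set $A\subseteq P$ is \emph{good} if $A\cup Z$ is 4-thin and every pick in $A\setminus B$ creates, within $A\cup Z$, one of the following:
\begin{itemize}
\item an obstruction inside $A$;
\item a 1-edge $\{z\}$ with $z\in Z$;
\item a petal of smaller type with its root in $Z$ and its interior in $A$.
\end{itemize}
Further picks outside $Z$ preserve the existence of one of these objects. Indeed, picking the interior of a spoke creates $\{z\}$. In a stem, picking $m_1$ creates a spoke, and the rest of the interior is tight because it is the union of a cascade from $\varnothing$.

A \emph{flip} is a good set $A$ such that $|A\setminus B|$ is odd. The \emph{key} of a petal is $m_1$ for a spoke, a stem or a lollipop, and $s_1$ for a bridge. For a loop, it is any fixed vertex of $P\setminus\{a,b\}$.

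\begin{lemma}\label{lem:flip}
If a petal has no flip with respect to $B$, then its key lies in $B$ and one of the following holds.
\begin{itemize}
\item The petal is \emph{locked}: $|P\setminus B|$ is even, and every pick in $P\setminus B$ creates an obstruction inside $P$.
\item The petal is \emph{exceptional}: it is a loop and $P\setminus B=\{a,b\}$.
\end{itemize}
\end{lemma}

\begin{proof}
For a spoke, $P$ is good. For a stem, $P$ and $P\setminus\{m_1\}$ are good. The conclusion follows in both cases.

In a petal of type 2, grow a cascade inside $P$ from a root, using edges of the petal. A pick in one of its pairs turns the line of ancestors of that pair into a stem or a spoke, so the union of the cascade is good. The cascade can be grown until it covers all of $P$ but one vertex. Picking that vertex also creates a stem or a spoke, so $P$ is good too. As there is no flip, each pair of such a cascade lies inside $B$ or outside $B$, and the last vertex lies in $B$.

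For a bridge, we apply this from both ends and get $P\subseteq B$. For a loop, we go around the chain in both directions and get $P\setminus B=\varnothing$ or $P\setminus B=\{a,b\}$.

For a lollipop with a double edge, we get $t,t'\in B$. With either head, every pick $x\in P\setminus B$ other than $m_1$ then creates an obstruction inside $P\setminus\{m_1\}$. Indeed, either $x$ lies on the cycle, or the cascade starting from $x$ and running into the head has a conflict there. So $P\setminus\{m_1\}$ is good, which gives $m_1\in B$, and the petal is locked.
\end{proof}

\begin{proposition}\label{prop:flower}
There is a constant $m_0$ with the following property. Let $H$ contain a flower with $m_0$ petals, none of whose roots is an apex. If the flower has type 2, assume that $H$ is 3-uniform. Then $\val(H)=2$.
\end{proposition}

\begin{proof}
We use induction on the type $\tau$, with a larger constant for each type.

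\begin{claim}\label{claim:tempo}
Let $G$ be any hypergraph of rank 3 with a flower of type $\tau$ and set of roots $Z$. Let $B\supseteq Z$ be a thin set that contains, for each $z\in Z$, an obstruction avoiding $z$. If $\val(G)\le1$, then boundedly many petals have a flip with respect to $B$.
\end{claim}

\begin{proof}
Let $B$ be $k$-thin, and suppose that many petals have a flip. Restrict the board to $B$ and one flip from each of them. Initially, all these flips are \emph{in reserve}. We repeat the following round. If the number of free vertices is odd, delete $A\setminus B$ for one flip $A$ in reserve. By (V5), Avoider now has a pick that keeps the value at most 1. If this pick lies in $A\setminus B$ for a flip $A$ in reserve, then $A$ becomes \emph{hit} and stays on the board.

Stop when $h$ flips are hit, where $h$ is a large constant. All picks lie in a $(k+4h)$-thin subset of the board. By Lemma~\ref{lem:five}, there are at most $5(k+4h)$ rounds, so the reserve does not run out.

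Undo the picks in $Z$. The resulting position has value at most 1, and no $z\in Z$ is an apex of it. In particular, it has no edge $\{z\}$ with $z\in Z$. At most one hit flip contains an obstruction, so the others give petals of smaller type. For $\tau=0$ this is impossible. Otherwise, many of these petals have the same root and type, contradicting the induction hypothesis.
\end{proof}

Suppose now that $\val(H)\le1$.

\smallskip
\emph{Two roots $z\ne z'$.} In $H^{-z}$, each bridge contains a leg from $z'$ through its key. By Lemma~\ref{lem:spider}, some minimal obstruction avoids $z$ and contains at most nine keys. The same holds for $z'$. Let $B$ consist of these two obstructions and the roots. It is thin by Theorem~\ref{theo:last}. By Lemma~\ref{lem:flip}, all but 18 petals have a flip, contradicting Claim~\ref{claim:tempo}.

\smallskip
\emph{One root $z$.} By Lemma~\ref{lem:flip} and Claim~\ref{claim:tempo}, it suffices to reach a position of value at most 1 in which a thin obstruction avoids $z$ and the keys of many intact petals. If $\tau=2$ and $H^{-z}$ has a flower with six petals, then it has two obstructions sharing at most two vertices. A minimal obstruction inside one of them is as required. So, for $\tau=2$, we may assume by Lemma~\ref{lem:flower} that $H^{-z}$ is 6-sparse.

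Let $O_0$ be a minimal obstruction of $H^{-z}$. We play three rounds. Before each of them, we have a position of value at most 1, many intact petals, and an odd thin obstruction $O\subseteq O_0$. Let $B=O\cup\{z\}$. By Claim~\ref{claim:tempo}, boundedly many petals have a flip.

We also claim that boundedly many petals are exceptional. This only concerns $\tau=2$. Take $\Pi$ and $X$ from Proposition~\ref{prop:almost} applied to $H^{-z}$ and $O_0$. If every edge of a chain contains a pair of $\Pi$, then all its vertices but one are paired within it. Any chain has boundedly many edges with two vertices in $X$. As $O$ is a union of boundedly many chains of $H^{-z}$, boundedly many vertices of $O$ are paired outside $O$. On the other hand, in an exceptional loop avoiding $X$, each edge of the $ab$-chain meets $O$ and so contains a pair of $\Pi$. Hence $a$ or $b$ is paired with a vertex of $O$. This proves the claim.

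Restrict the board to $B$ and the locked petals. It is even, so Avoider has a pick $x$ that keeps the value at most 1. We have $x\ne z$, since picking $z$ creates an obstruction in every petal. Nor can $x$ lie outside $B$, since it would create an obstruction in its petal, disjoint from the one spanned by two other petals. So $x\in O$. We drop the petal containing $x$, if there is one, and choose the next obstruction inside $O\setminus\{x\}$ as follows.
\begin{enumerate}
\item After the first pick, take any minimal obstruction $O_1$. By minimality of $O_0$, it contains an edge of size at most 2. It has no nonempty autarky, so it is the vertex set of a trimmed cascade from $\varnothing$ and its conflict.
\item As in the proof of Lemma~\ref{lem:cascade}, the second pick creates a conflict of size at most 2. Trimming gives a 1-edge or a nunchaku $O_2$.
\item The third pick creates either a 1-edge, or two nunchakus sharing at most two vertices.
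\end{enumerate}
No empty edge appears, since the value stays at most 1. After the third round, one of the obstructions obtained avoids many keys, as required.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sparse}, Theorem~\ref{theo:structure} and Corollary~\ref{coro:degree}]
Let $H$ have value at most 1 and no apex. We may assume that $V(H)\ne\varnothing$. Then $\val(H)=1$, and all edges have size at least 2.

Suppose first that $H$ is 3-uniform. It is $m_0$-sparse by Proposition~\ref{prop:flower} and Lemma~\ref{lem:flower}. Apply Proposition~\ref{prop:almost} to a minimal obstruction $O$. Since $U\supseteq O$, we have $\val(H^{-U})=0$. Every edge with at most one vertex in $X$ belongs to $H^{-U}$ or contains a pair of $\Pi$. By (V1) and (V2), these edges form a hypergraph of value 0.

In general, apply (V4) to every 2-edge to get a 3-uniform hypergraph $\widehat H$ of value 1. No old vertex is an apex of $\widehat H$, by (V4). No new vertex is an apex either, since all its edges contain some fixed old vertex. Disjoint obstructions of $H_X$ extend to disjoint obstructions of $\widehat H_X$, so $H$ is $m_0$-sparse. A suitable set $X$ for $\widehat H$ gives one for $H$, by replacing each new vertex of $X$ with the 2-edge it comes from.

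For the corollary, suppose that a linear hypergraph of large minimum degree has value at most 1. We reach value 0 by deleting one vertex or at most $\binom c2$ edges. This leaves minimum degree at least~3, contradicting Theorem~\ref{theo:linear}.
\end{proof}

\section{A polynomial-time algorithm for all hypergraphs of rank 3}\label{sec:algo}

We now turn to our main result.

\begin{theorem}\label{theo:main}
The outcome of the Avoider-Enforcer game can be computed in polynomial time on hypergraphs of rank 3.
\end{theorem}

Since a move preserves rank 3, a winning move can then also be found in polynomial time whenever one exists.

Theorem~\ref{theo:structure} leaves an unbounded paired structure attached to a few pairs of vertices. We will show that most of it can be replaced by a few 2-edges. What remains is path-like, and can be solved by dynamic programming.

\subsection{Frames}

\begin{definition}
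A \emph{frame} of $H$ consists of a set $X$ and a partition of $V(H)\setminus X$ into \emph{cells}, each of which is a single vertex, a pair or a block of value 0. We require that every edge has at least two vertices in $X$, contains a pair cell, or lies in a block cell. The \emph{nodes} are the cells and the pairs inside $X$. A \emph{witness} of a node $q$ of size 2 is a vertex $u\notin q$ such that $q\cup\{u\}$ is an edge.
\end{definition}

A \emph{region} is a union $Y$ of $X$ and some cells. A node of size 2 inside $Y$ is \emph{open} for $Y$ if it has a witness outside $Y$. Let $H\cl Y$ be $H[Y]$ with all open nodes added as 2-edges. Every edge of $H$ contains an edge of $H\cl Y$, contains a pair cell outside $Y$, or lies in a block cell outside $Y$. Hence
\begin{equation}\label{eq:upper}
\val(H)\le\val(H\cl Y).
\end{equation}

A \emph{path} is a sequence of distinct nodes $q_0,\dots,q_L$, of which $q_1,\dots,q_L$ are cells, together with vertices $u_i\in q_i$ such that $u_{i+1}$ is a witness of $q_i$. For $i<L$ we write $q_i=\{u_i,u_i'\}$. The edges $q_i\cup\{u_{i+1}\}$ form a chain.

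If $q_L$ is a 2-edge or a block cell, then it is even and tight. Applying the Transfer Principle repeatedly, we may then delete $q_1,\dots,q_L$ and add the edge $q_0$ without increasing the value. We call this \emph{contracting} the path.

\begin{lemma}\label{lem:frame}
Let $H$ be 3-uniform with no apex. In polynomial time, we can either conclude that $\val(H)=2$, or compute a hypergraph of the same value together with a frame in which $X$ is bounded and no cell is a block.
\end{lemma}

\begin{proof}
Each search below succeeds if $\val(H)\le1$, so a failure shows that $\val(H)=2$. By exhaustive search, find $X$ as in Theorem~\ref{theo:structure}. Compute a decomposition of the hypergraph $H'$ formed by the edges with at most one vertex in $X$.

We can \emph{dissolve} any block $W$ of this decomposition. By Propositions~\ref{prop:sparse} and~\ref{prop:almost}, there is a bounded set $X_W\subseteq W$ such that the edges of $H'[W]$ with at most one vertex in $X_W$ have a pairing inside $W$. We find $X_W$ by exhaustive search, add it to $X$, and replace $W$ by this pairing. Dissolve the blocks that meet $X$, and then add to $X$ all pairs that meet it. This gives a frame.

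Apply Menger's theorem to the paths from the pairs inside $X$ to the block cells. We get a set $\Sigma$ of at most $|X|^2$ nodes meeting all such paths, and $|\Sigma|$ such paths with no common node. Let $Y$ be the union of $X$ and of all cells that are reached from a pair inside $X$ by a path with no node of $\Sigma$ before its last node. The open nodes of $Y$ and the block cells in $Y$ belong to $\Sigma$. Each of the $|\Sigma|$ paths avoids $Y$ after its node in $\Sigma$.

Contract these final parts for all open nodes. Together with~\eqref{eq:upper}, this gives $\val(H\cl Y)=\val(H)$. In $H\cl Y$, add the open nodes to $X$, dissolve the boundedly many remaining blocks, and again add to $X$ the pairs that meet it.
\end{proof}

\subsection{Reduction to a bounded number of runs}

Consider a path $q_0,\dots,q_L$. For $0<i<L$, a \emph{side witness} of $q_i$ is a witness other than $u_{i+1}$ and $u'_{i-1}$. A \emph{stage} is a set of consecutive nodes among $q_1,\dots,q_{L-1}$ that together have at least two distinct side witnesses. A path with no stage is a \emph{run}. If a run has a side witness, then this vertex is unique, and we call it the \emph{anchor}.

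The next lemma says that a path with many stages is as useful to Enforcer as a path that ends in a 2-edge.

\begin{lemma}\label{lem:stages}
Consider a path $q_0,\dots,q_L$ with $15k+3$ disjoint stages, and choose two distinct side witnesses in each. Let $G$ be a hypergraph of value at most 1 that contains the edges of the path and the edges given by these side witnesses. Let $B$ be $k$-thin in $G$, contain $q_0$ and avoid $q_1,\dots,q_L$. Then, for some $0\le i<L$,
\[\val\bigl(G[B\cup q_1\cup\dots\cup q_i]+q_i\bigr)\le1.\]
\end{lemma}

\begin{proof}
Call an index \emph{valid} if it satisfies the conclusion. Suppose first that a chosen side witness $w$ of some $q_i$ lies outside $B$. There are three cases.
\begin{itemize}
\item If $w\notin q_1\cup\dots\cup q_i$, then $i$ is valid, by (V4) applied with $w$ and $u_{i+1}$.
\item If $w\in q_j$ with $1\le j\le i-2$, then $q_j\cup\dots\cup q_i$ spans a cycle. The Transfer Principle shows that $j-1$ is valid.
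\item If $w=u_{i-1}$ and $i\geq 2$, then (V4) applied with $u'_{i-1}$ and $u'_i$ produces the 2-edge $\{u_{i-1},u_i\}$. The Transfer Principle shows that $i-2$ is valid.
\end{itemize}

So assume that all chosen side witnesses lie in $B$, and that no index is valid. We play one round per stage, starting with the last stage and keeping the value at most 1. Some rounds will create \emph{pendants}, which are edges $\{u_i,w\}$ with $w\in B$ obtained by picking $u'_i$. Their cells $q_i$ stay on the board. By undoing the other picks, we see that at most one vertex of $B$ carries two pendants, since two pendants at a vertex form a nunchaku.

In the current stage, we can thus take a node $q_i$ with a chosen side witness $w$ that carries fewer than two pendants. Restrict the board to $B$, the cells of the pendants, and $q_1,\dots,q_i$. Also delete $u'_i$ if this is needed to make the number of free vertices even. By (V5), Avoider has a pick $x$ that keeps the value at most 1.

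If $x=u_l$ with $1\le l\le i$, then $q_{l-1}$ becomes an edge, and undoing the other picks shows that $l-1$ is valid. If $x=u'_l$ with $1\le l<i$, then $\{u_l,u_{l+1}\}$ becomes an edge, and $l-1$ is valid by the Transfer Principle. So $x$ lies in $B$, or $x$ is the outer vertex of an earlier pendant, or $x=u'_i$ and a new pendant appears at $w$.

By Lemma~\ref{lem:five}, at most $5k$ picks lie in $B$, and at most $5k$ vertices carry pendants. There are therefore at most $5k+1$ pendants, and at most $5k+2(5k+1)=15k+2$ rounds. This is a contradiction.
\end{proof}

A region is \emph{simple} if it has boundedly many open nodes and is the union of $X$ and of the nodes of boundedly many runs. A single node counts as a run. Simple regions are thin when $X$ is bounded.

\begin{proposition}\label{prop:runs}
Let $H$ be given with a frame in which $X$ is bounded and no cell is a block. In polynomial time, we can compute a simple region $Y$, with its runs, such that $\val(H)\le1$ if and only if $\val(H\cl Y)\le1$.
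\end{proposition}

\begin{proof}
Let $Y_0$ be a simple region with $k$ open nodes, starting with $Y_0=X$. We show that either $Y_0$ is as required, or we can compute a simple region with fewer open nodes. This step is repeated at most $|X|^2$ times, so all bounds remain constant. Let $r$ be a constant that is large compared with the bounds for $Y_0$, and let $R=2kr+2k+4$ and $N=k(2r+1)+1$.

\smallskip
\emph{Growing the region.} We build regions $Y_0\subseteq Y_1\subseteq\dots\subseteq Y_N$. An open node of $Y_i$ is \emph{heavy} for $Y_i$ if it has at least $R$ witnesses outside $Y_i$, and \emph{light} otherwise. For each light node $q_0$, consider the maximal runs $q_0,q_1,\dots$ such that $u_1\notin Y_i$ and all nodes after $q_0$ avoid $Y_0$. We obtain $Y_{i+1}$ by adding the nodes of all these runs and the cells that contain their anchors.

There are at most $4R$ such runs from $q_0$. Indeed, once $u_0$ and $u_1$ are fixed, the only choice occurs at the first node $q_j$ with two witnesses other than $u'_{j-1}$. One of the two becomes the anchor, and the continuation is then forced. A new open node is the last node of one of the runs or contains an anchor. So every $Y_i$ is simple.

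Apply Menger's theorem to the paths from the open nodes of $Y_0$ to those of $Y_N$ whose nodes after the first lie in $Y_N\setminus Y_0$.

\smallskip
\emph{A small separator.} Suppose that a set $\Sigma$ of fewer than $k$ nodes meets all these paths. Let $Y$ consist of $Y_0$ and of the cells outside $Y_0$ that are reached from its open nodes without passing beyond a node of $\Sigma$. Then $Y\subseteq Y_N$, and all open nodes of $Y$ belong to $\Sigma$. Each run used in the construction can leave $Y$ only at a node of $\Sigma$, so it meets $Y$ in boundedly many runs. Hence $Y$ is simple and has fewer than $k$ open nodes.

\smallskip
\emph{Disjoint paths.} Otherwise, there are $k$ such paths with no common node, one from each open node of $Y_0$. By~\eqref{eq:upper}, it remains to assume that $\val(H)\le1$ and to prove that $\val(H\cl{Y_0})\le1$.

Extend each path by a cell outside $Y_N$. On a given path, let $x_i$ be the node just before the first node outside $Y_i$. We make two observations.
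\begin{itemize}
\item If $x_i=x_{i+1}$, then $x_i$ is heavy for $Y_i$, because all witnesses of a light node lie in $Y_{i+1}$.
\item If $x_i\ne x_{i+1}$ and $x_i$ is not the first node, then the nodes from $x_i$ to $x_{i+1}$ form a stage. If $x_i$ is heavy, this holds because $R\ge4$. If $x_i$ is light, then the subpath from $x_i$ to the successor of $x_{i+1}$ is not a run, since it leaves $Y_{i+1}$.
\end{itemize}
For each path, at most $2r+1$ indices $i$ satisfy both $x_i\ne x_{i+1}$ and $|\{x_0,\dots,x_i\}|<2r+2$. Choose $i<N$ for which this happens on no path, and truncate each path at its node $x_i$. The paths now lie in $Y_i$. Each of them has $r$ disjoint stages or ends in a node that is heavy for $Y_i$.

Number the paths with $r$ disjoint stages from 1 to $\ell$. On the $j$-th one, reserve $r_j$ stages and two distinct side witnesses in each. Here $r\ge r_1\ge\dots\ge r_\ell$, and each $r_j$ is large compared with $r_{j+1},\dots,r_\ell$ and with the bounds for $Y_0$. This is the only requirement on $r$.

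Each of the other paths ends in a heavy node. By the choice of $R$, we can give this node two witnesses outside $Y_i$ that are neither reserved nor given to another path. By (V4), we may delete them and make the node a 2-edge. Call a path \emph{finished} once it ends in a 2-edge.

We finish paths $1,\dots,\ell$ in this order, keeping the value at most 1. For path $j$, let $B$ consist of $Y_0$, all other paths, and the side witnesses reserved for paths $j+1,\dots,\ell$. The cells of path $j$ after its first node meet $B$ only in these side witnesses. So path $j$ has a subpath with many reserved stages whose nodes after the first avoid $B$. Add to $B$ the part of path $j$ up to the start of this subpath. The number of chains needed for $B$ does not depend on $r_j$, so Lemma~\ref{lem:stages} applies. It replaces path $j$ by a finished prefix, and it preserves everything inside $B$.

Finally, contract the $k$ finished paths. This gives $\val(H\cl{Y_0})\le1$.
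\end{proof}

\subsection{Threaded hypergraphs}

A hypergraph $K$ is \emph{$b$-threaded} if $V(K)$ is partitioned into a set $C$ with $|C|\le b$ and at most $b$ sequences, called \emph{threads}, such that:
\begin{itemize}
\item each thread has the form $x_1,\dots,x_{2L}$, where $\{x_{2i-1},x_{2i},x_{2i+1}\}$ is an edge for all $1\le i<L$;
\item for every edge $e$, the set $e\setminus C$ is empty or consists of consecutive vertices of one thread.
\end{itemize}

\begin{lemma}\label{lem:threads}
For the region $Y$ of Proposition~\ref{prop:runs}, the hypergraph $H\cl Y$ is $b$-threaded for a bounded $b$, and the partition can be found in polynomial time.
\end{lemma}

\begin{proof}
Mark the first and last nodes of the runs, the open nodes, and the cells of $Y$ that contain an anchor. The unmarked cells of the runs form boundedly many segments.

Every witness of an unmarked cell of a run $\rho$ lies in a neighbouring node of $\rho$, in a marked cell or in $X$. So a segment of another run that enters $\rho$ stays in $\rho$ until the segment ends. Order the runs, and remove from each segment the cells that lie on earlier runs. These form a final part of it. The segments are now disjoint and still cover all unmarked cells.

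Mark also the first and last cells of each segment, and let $C$ be the union of $X$ and the marked cells. List what remains of each segment as $u_i,u'_i,u_{i+1},u'_{i+1},\dots$ to obtain the threads. An edge with at most one vertex in $C$ contains an unmarked cell $q_i$. Its third vertex, if it has one, is $u_{i+1}$, is $u'_{i-1}$, or lies in $C$.
\end{proof}

\begin{proposition}\label{prop:dp}
For fixed $b$, given a $b$-threaded hypergraph $K$ of rank 3 with its partition, we can decide in polynomial time whether $\val(K)=2$.
\end{proposition}

\begin{proof}
We consider positions $G=(K+\mathcal Q)[W]^{+S}$, where $S\subseteq W\subseteq V(K)$ and $\mathcal Q$ is a set of pairs in $C$ added as edges. A move by either player leads to another such position. A \emph{piece} is a maximal interval of a thread contained in $W$. We show how to either decide whether $\val(G)=2$, or replace $G$ by a position of the same value, with no more vertices, that has a bounded description.

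If $G$ has an empty edge, then $\val(G)=2$. Otherwise, if it has no vertex or has an apex, then $\val(G)\le1$. We can test this by Theorem~\ref{theo:last}. In the remaining case, a 1-edge gives $\val(G)=2$. So does a piece with eight vertices in $S$, by Lemma~\ref{lem:five}, because a piece consists of a chain and at most two more vertices. Assume that none of this occurs.

Let $D=C\cap V(G)$. Then $G_D$ is the disjoint union of its restrictions to the pieces. Call a piece \emph{neutral} if this restriction has value 0. If more than $m_0b^2+1$ pieces are not neutral, then $\val(G)=2$ by Proposition~\ref{prop:sparse}.

We remove neutral pieces with an expansion argument of the kind used in kernelization~\cite{Thomasse}. For a set $\mathcal P$ of neutral pieces, let $\Gamma(\mathcal P)$ be the set of pairs $p\subseteq D$ such that $p\cup\{x\}\in E(G)$ for some $x$ in a piece of $\mathcal P$. Suppose that there are more than $b^2$ neutral pieces. Among any $b^2+1$ of them, take a minimal set $\mathcal P$ with $|\mathcal P|>2|\Gamma(\mathcal P)|$. Hall's theorem, applied to $\mathcal P$ minus one piece and to two copies of each pair, assigns to every $p\in\Gamma(\mathcal P)$ two pieces of its own that contain such a vertex $x$.

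Let $G'$ be obtained by deleting the pieces of $\mathcal P$ and adding the pairs of $\Gamma(\mathcal P)$ as edges. Then $\val(G')\le\val(G)$ by (V4). Conversely, every deleted edge contains a pair of $\Gamma(\mathcal P)$, or an edge of $G_D$ inside a deleted neutral piece. So $\val(G)\le\val(G')$ by (V1) and (V2).

By repeating this, we reach a position with at most $(m_0+1)b^2+1$ pieces, each containing at most seven vertices of $S$. There are polynomially many such positions. We evaluate them by increasing number of vertices, using (V5) with $j=2$ and applying the above procedure to the result of each move. Finally, we apply the procedure to $K$ itself.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
By Theorem~\ref{theo:last}, we can test whether $\val(H)=0$ and whether $H$ has an apex. If $\val(H)\ne0$ and there is an apex, then $\val(H)=1$. If $\val(H)\ne0$ and there is no apex, then an edge of size at most 1 gives $\val(H)=2$. In the remaining case, apply (V4) to all 2-edges. As seen at the end of Section~\ref{sec:structure}, this gives a 3-uniform hypergraph with the same value and no apex. Lemma~\ref{lem:frame}, Proposition~\ref{prop:runs}, Lemma~\ref{lem:threads} and Proposition~\ref{prop:dp}, applied in this order, decide whether that value is 1 or 2.
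\end{proof}

\section*{Conclusion and perspectives}

Avoider-Enforcer games of rank 3 are tractable for both orders of play, like Maker-Breaker games of rank 3. When Enforcer plays last, our algorithm is far from practical. Its exponent comes from the search for the set $X$ and from the number of pieces in Proposition~\ref{prop:dp}. It would be interesting to obtain a small exponent, and to find the best constant in Theorem~\ref{theo:structure}.

A second question is whether the outcome has a description by forbidden substructures, as it does for graphs~\cite{GGP}. For instance, is there a constant $k$ such that every hypergraph of rank 3 and value 2 has a subhypergraph of value 2 made of at most $k$ chains and $k$ further edges?

Finally, our proofs use rank 3 from the start: an edge that meets a pair in one vertex has at most one pair disjoint from it, which is what makes cascades deterministic. They do not extend to ranks 4 and 5, which lie between our result and the hardness result of~\cite{GO}.

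\end{document}
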